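# Learning Bounds for Unbounded-Memory Models and Mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives learning guarantees for time series prediction with hypotheses that depend in an arbitrary way on the entire past, a problem posed by Meir (2000). We assume no fading memory, stability or recurrent structure, and we use only the classical, non-sequential complexity of the hypothesis set. Uniform convergence fails in this setting, even for i.i.d. data and VC-dimension one. We show that every uniform Glivenko–Cantelli class can nevertheless be learned from one trajectory of a stationary or asymptotically stationary β-mixing process, provided that the alphabet is finite or the observations are suitably noisy. For VC-dimension $d$, alphabet size $K$ and mixing time $a$, the excess error after $T$ observations is $\widetilde O(\sqrt{da\log K/T})$ in general and $\widetilde O(da\log K/T)$ in the realizable case, whatever the length of the memory. We prove a lower bound that matches at every noise level up to a logarithmic factor. In particular, the dependence on the alphabet, which is absent for bounded memory, is unavoidable, and no such guarantee exists for unrestricted real-valued series. The upper bounds rest on a technique that we call grafting.

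**Keywords** Time series · unbounded memory · mixing · asymptotic stationarity · VC-dimension · fast rates · minimax lower bounds

## 1 Introduction

Given observations $Y_1,\dots,Y_T$ in a set $\mathcal Y$, the task in time series prediction is to forecast $Y_{T+1}$ nearly as well as the best member of a hypothesis set $H$. If the hypotheses use only the last $q$ observations and the process is mixing, the independent block technique gives guarantees in terms of the classical complexity of $H$ (Yu, 1994; Meir, 2000; Mohri and Rostamizadeh, 2009). Kuznetsov and Mohri (2017) extended these guarantees to non-stationary processes. The blocks must be longer than $q$, however, so the effective sample size is at most $T/q$. These bounds say nothing about a model that reads its whole input. Kuznetsov and Mohri (2017, footnote 1) record the case of unbounded memory as an open problem of Meir (2000). In this work, we determine what can be guaranteed in that case.

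Let $X_0$ be an initial context, which may be empty or may hold finitely or infinitely many earlier observations. The *history* of length $t$ is $X_t=(X_0,Y_1,\dots,Y_t)$. We write $v_i^j=(v_i,\dots,v_j)$, and $xv$ for the history $x$ followed by the word $v$. A hypothesis is any measurable map from histories to predictions, and a prediction $u$ of $y$ incurs a loss $L(u,y)\in[0,1]$. All spaces are standard Borel. As usual, we assume that suprema and selections over $H$ are measurable. The averaged error and our benchmark are

$$\bar{\mathcal L}_t(h)=\mathbb E[L(h(X_{t-1}),Y_t)],\qquad R_T(h)=\max_{T/4<t\le T}\bar{\mathcal L}_t(h),\qquad R_T^*=\inf_{h\in H}R_T(h).$$

Suppose that the process is stationary, that $h$ is a fixed function of the last $q\le\infty$ observations, and that $X_0=Y_{1-q}^0$. Then $R_T(h)$ is the usual generalization error. In general, it exceeds $\bar{\mathcal L}_{T+1}(h)$ by at most the largest of the discrepancies $\sup_{h}|\bar{\mathcal L}_t(h)-\bar{\mathcal L}_{T+1}(h)|$, $T/4<t\le T$, used by Kuznetsov and Mohri (2017).

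For a history $x$ of length $t$, let $\mathbf P_x$ be the conditional law of $Y_{t+1}^\infty$ given $X_t=x$. We build all these laws from one fixed family of one-step kernels. Let $\Pi$ be a stationary law on $\mathcal Y^{\mathbb N}$, unknown to the learner. With $V\sim\mathbf P_x$, define

$$\beta_x(a)=\big\|\mathrm{Law}(V_{a+1}^\infty)-\Pi\big\|_{\mathrm{TV}},\qquad \beta(a)=\sup_{t\ge0}\mathbb E[\beta_{X_t}(a)].$$

The function $\beta$ is non-increasing, and the process is *asymptotically stationary* if $\beta(a)\to0$. This covers all stationary β-mixing processes, as well as finite irreducible aperiodic Markov chains started anywhere.

We measure complexity by covering numbers. Let $\operatorname{dist}(u,u')=\sup_y|L(u,y)-L(u',y)|$. Let $\mathcal N(\epsilon,N)$ be the least integer with the following property: for every set of at most $N$ histories of length at most $T$, the set $H$ splits into at most that many cells, and two members of one cell make predictions within distance $\epsilon$ on each of these histories. For binary predictors of VC-dimension $d$, we have $\mathcal N(\epsilon,N)\le(N+1)^d$.

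The following example shows what form an answer to Meir's problem can take.

**Example 1** Let the $Y_t$ be i.i.d. fair signs and use the zero-one loss. Consider the one-neuron network $z_0=\theta$, $z_t=2z_{t-1}-Y_t$, which predicts $Y_{t+1}$ by the sign of $z_t$. Since $z_t=2^t(\theta-\sum_{i\le t}2^{-i}Y_i)$, this is a class of thresholds and has VC-dimension one. Every hypothesis has error $1/2$ at all times, so all discrepancies vanish. Yet $\theta=\sum_{i\le T}2^{-i}Y_i$ has training error zero.

Thus no bound on the uniform deviation between training and true error can hold, and we seek a bound on the excess error of a suitable learner.

Earlier guarantees for unbounded memory need additional structure. McDonald et al (2017) treat linear predictors with geometrically decaying weights, and Gonon et al (2020) treat contracting reservoir systems. Sequential complexities allow any memory (Rakhlin et al, 2015; Kuznetsov and Mohri, 2015), but they do not vanish even in Example 1. Sharan et al (2018) show that a short window suffices when the past and the future share little information. Their window predictor is unrestricted, and learning it takes a sample exponential in the window length. Han et al (2024) obtain sharp rates when the process belongs to a given family of small redundancy. Voitovych et al (2026) learn arbitrary VC classes from dependent data, given a simulator that supplies independent trajectories.

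Our main result, Theorem 1, needs none of this structure. For a process on $K$ letters with $\beta(a)\le T^{-3}$, and a class of VC-dimension $d$ with $R_T^*\le R$, it gives a forecaster $\hat f$ such that

$$\mathbb E[L(\hat f(X_T),Y_{T+1})]\le R_T^*+C\big(\sqrt{R\psi}+\psi\big),\qquad \psi=\frac{d\,(a\log K+\log T)\log T}{T},\tag{1}$$

where $C$ is an absolute constant. The memory of the hypotheses does not appear. The theorem also covers real-valued predictors, noisy real-valued observations and every mixing rate. Theorem 2 shows that (1) is optimal up to a factor $\log T$. The price of unbounded memory is therefore $a\log K$, the maximal entropy of a stretch of data as long as the mixing time.

Section 2 introduces grafting. Section 3 defines the forecaster and proves the general bound, and Section 4 derives explicit rates. Section 5 contains the lower bound.

## 2 Grafting

A hypothesis with unbounded memory need only behave well on typical histories, and the sample contains essentially one of these. We manufacture more by attaching different stretches of the sample to one observed history. Plain concatenation fails, because the junction is atypical and the hypothesis may never forget it. We therefore replace the first $a$ symbols of the attached stretch by a *filler*. The next condition ensures that a suitable filler can be found in a short list.

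**Definition 1** The process is *$K$-regular* if there is a probability measure $\nu$ on $\mathcal Y$, known to the learner, such that for all $t\ge0$ and $a\ge1$, the conditional law of $Y_{t+1}^{t+a}$ given $(X_t,Y_{t+a+1}^\infty)$ is almost surely at most $K^a\nu^{\otimes a}$. We always take $K\ge2$.

Every process on at most $K$ letters is $K$-regular, with $\nu$ uniform. For a second example, take any $[-1,1]$-valued signal observed with independent $N(0,\sigma^2)$ noise. Let $\nu$ have density proportional to the upper envelope of the $N(s,\sigma^2)$ densities, $|s|\le1$. Conditioning on the signal shows that the process is $K$-regular for $K\ge1+2/(\sigma\sqrt{2\pi})$.

**Lemma 1** *Let the process be $K$-regular and let $n>a$. Let $W\sim\Pi$, and let $G_1,\dots,G_M\sim\nu^{\otimes a}$ be independent of each other and of $W$. For almost every history $x$, there is a randomized rule that selects an index $J$ from $(W_{a+1}^n,G_1,\dots,G_M)$ such that, for $V\sim\mathbf P_x$,*

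$$\big\|\mathrm{Law}(G_JW_{a+1}^n)-\mathrm{Law}(V_1^n)\big\|_{\mathrm{TV}}\le\beta_x(a)+e^{-M/K^a}.$$

*Proof* The conditional law of $V_1^a$ given $V_{a+1}^n=w$ has a density $p(\cdot\mid w)\le K^a$ with respect to $\nu^{\otimes a}$. On the exceptional null set of words $w$, set $p=1$. Given $w=W_{a+1}^n$, accept each $G_j$ independently with probability $p(G_j\mid w)/K^a$. Let $J$ be the first accepted index, or $1$ if there is none.

The probability of no acceptance is $(1-K^{-a})^M$, and otherwise $G_J$ has density $p(\cdot\mid w)$. If the input had the law of $V_{a+1}^n$, the law of the output would thus be within $e^{-M/K^a}$ of that of $V_1^n$. The actual input law differs from this one by at most $\beta_x(a)$. □

Rejection sampling is used similarly in smoothed online learning (Haghtalab et al, 2024). The rule of Lemma 1 depends on the unknown process, so the learner will treat the possible fillers as experts.

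We use the standard guarantee for exponential weights (Cesa-Bianchi and Lugosi, 2006, Chapter 2). Given a prior $p$ on finitely many experts and $\eta>0$, this algorithm follows an expert $e$ drawn with probability proportional to $p(e)\exp(-\eta\cdot\text{past loss of }e)$. On every sequence, and for every expert $e$, its expected total loss is at most

$$\frac{\eta\,\mathrm{Loss}(e)+\log(1/p(e))}{1-e^{-\eta}}\le(1+\eta)\Big(\mathrm{Loss}(e)+\frac1\eta\log\frac1{p(e)}\Big).\tag{2}$$

## 3 Learning Bound for Unbounded-Memory Models

In this section, the process is $K$-regular. Fix $\eta\in(0,1]$ and positive integers $a,b,m$ and $k\ge8$. Put $r=\lfloor T/4\rfloor$ and $M=\lceil K^a\log k\rceil$, so that $e^{-M/K^a}\le1/k$. We assume that

$$\begin{aligned}&b\ge\max\{a,\ \eta^{-1}\log(kM)\},&\qquad&m\ge128\log\big(2k\,\mathcal N(1/k,T)\big),\\ &\eta mb\ge\log\big(k\,\mathcal N(1/k,kMT)\big),&&mkb\le r.\end{aligned}\tag{3}$$

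A *block* consists of $b$ consecutive symbols, and a *window* of $k$ consecutive blocks. All fillers below are drawn independently from $\nu^{\otimes a}$. The forecaster is built in three steps.

1. *Anchors.* Let $x_s=X_{r+sb}$ for $0\le s\le k$. The anchors are $x_0,\dots,x_{k-1}$.

2. *Cover.* Take the $m$ consecutive windows that follow time $r+kb$. For each of them, draw $M$ fillers and form $M$ words by substituting a filler for its first $a$ symbols. Let $S$ consist of the histories $x_sv_1^t$, where $x_s$ is an anchor, $v$ is one of these words and $b\le t<kb$. Then $|S|\le kMT$. Choose $H'\subseteq H$ with $|H'|\le\mathcal N(1/k,kMT)$ such that every $h\in H$ is within distance $1/k$ on $S$ of some member of $H'$.

3. *Experts.* Let $N=\lfloor r/b\rfloor$, and draw new fillers $G_{u,j}$ for $u\le N$ and $j\le M$. An expert is a triple $(s,h,\pi)$ with $0\le s<k$, $h\in H'$ and a *plan* $\pi\in\{0,\dots,M\}^N$. It predicts along a word of length $r$ and maintains an artificial history, initially $x_s$.
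   - In a block $u$ with $\pi_u=0$, it applies $h$ to this history and appends each symbol as it is revealed.
   - In a block $u$ with $\pi_u=j\ge1$, it *restarts*. It makes a fixed default prediction throughout the block. It then resets its history to $x_sG_{u,j}w$, where $w$ consists of the last $b-a$ symbols of the block.

   After block $N$ it makes the default prediction. Under the prior, $s$, $h$ and the $\pi_u$ are independent, $s$ and $h$ are uniform, and $\pi_u$ takes each nonzero value with probability $1/(kM)$.

Given a history, the forecaster $\hat f$ draws $t$ uniformly from $\{1,\dots,r\}$, runs exponential weights over these experts on the last $t-1$ observations, and returns the next prediction. It uses $X_0$ only as an argument of the hypotheses. We denote by $\mathcal L_\Pi(\hat f)$ its expected loss on an independent trajectory drawn from $\Pi$.

Several ingredients are known. Aggregation over a data-dependent cover appears in Lazaric and Munos (2012) and Voitovych et al (2026), priors on switching experts in Herbster and Warmuth (1998), and averaging over suffixes in Han et al (2021). The difficulty here is that there are very few windows. The cover only provides a hypothesis that imitates the comparator on a new graft with constant probability. When the imitation breaks down the expert must restart, and it may then forfeit gains that the comparator was about to make. We first find an anchor at which such interruptions are cheap.

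Fix a comparator $h^*\in H$. Let $\mathcal F_u=\sigma(x_u)$, and let $\xi_u$ be the average loss of $h^*$ on the $u$th block after time $r$. For $\lambda\in\mathbb R$, set $U_k^\lambda=-16$ and define, for $u=k-1,\dots,0$,

$$C_u^\lambda=\mathbb E\big[\lambda-\xi_{u+1}+U_{u+1}^\lambda\mid\mathcal F_u\big],\qquad U_u^\lambda=\max\{-16,\ \min\{0,C_u^\lambda\}\}.\tag{4}$$

This is the value of a stopping game (Dynkin, 1969). A player earns $\lambda-\xi_u$ per block and may quit at a cost of $16$, while an opponent may end the game at no cost to the player.

We compute (4) with the kernels $\mathbf P_x$, so $C_u^\lambda$ and $U_u^\lambda$ are fixed functions of $\lambda$ and of the history $x_u$. By backward induction, both are continuous and non-decreasing in $\lambda$. Moreover, $C_u^\lambda$ is strictly increasing and $\lambda-17\le C_u^\lambda\le\lambda$. It therefore has a unique zero $I_u\ge0$.

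Call an index $u<k$ *typical* if

$$\beta_{x_u}(a)+\sum_{v=u+1}^k\mathbb E[\beta_{x_v}(b)\mid\mathcal F_u]\le\frac1k.\tag{5}$$

By Markov's inequality, this fails with probability at most $\gamma=k\beta(a)+k^2\beta(b)$. Let $\Lambda$ be the minimum of $1$ and of the numbers $I_u$ over all typical $u$.

**Lemma 2** *We have $\mathbb E[\Lambda]\le R_T(h^*)+16/k+\gamma$.*

*Proof* We adapt the prevailing-charge argument of Weber (1992). Let $\Lambda_u$ be defined as $\Lambda$, using only indices up to $u$. It is $\mathcal F_u$-measurable and non-increasing in $u$, and $\Lambda_k=\Lambda$.

If $u$ is typical, then $\Lambda_u\le I_u$. Hence $C_u^{\Lambda_u}\le0$, and so $C_u^{\Lambda_u}\le U_u^{\Lambda_u}$. In all cases $C_u^{\Lambda_u}\le1$, and so $C_u^{\Lambda_u}\le U_u^{\Lambda_u}+1$. Taking expectations and using monotonicity in $\lambda$ gives

$$\mathbb E[\Lambda_u-\xi_{u+1}]\le\mathbb E\big[U_u^{\Lambda_u}-U_{u+1}^{\Lambda_u}\big]+\gamma\le\mathbb E\big[U_u^{\Lambda_u}-U_{u+1}^{\Lambda_{u+1}}\big]+\gamma.$$

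Summed over $0\le u<k$, the right-hand side telescopes to at most $16+k\gamma$. The claim follows since $\Lambda\le\Lambda_u$ and $\mathbb E[\xi_{u+1}]\le R_T(h^*)$. □

On the event $\{\Lambda<1\}$, let $s$ be the first typical index with $I_s=\Lambda$, and write $x=x_s$. For a word $v$ of length at least $kb$, put

$$\delta(h,v)=\max_{b\le t<kb}\operatorname{dist}\big(h(xv_1^t),h^*(xv_1^t)\big).$$

We say that $h$ *imitates* $h^*$ if $\mathbf P_x(\delta(h,V)>2/k)\le1/2$.

**Lemma 3** *The probability that $\Lambda<1$ and that no member of $H'$ imitates $h^*$ is at most $1/k+16\beta(a)$.*

*Proof* Delete the first $a$ symbols of each of the $m$ windows of Step 2. Conditionally on the history preceding each window, couple its remaining symbols maximally with a word distributed according to $\Pi$, using fresh randomness (Berbee, 1979). The coupled words are i.i.d. and independent of $\mathcal F_k$. Each differs from its original with probability at most $\beta(a)$. Hence, except with probability $16\beta(a)$, at most $m/16$ of them differ.

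Condition on $\mathcal F_k$, with $\Lambda<1$. Apply Lemma 1 at $x$ to each coupled word and the fillers of its window. This gives i.i.d. words $V^{(1)},\dots,V^{(m)}$ of length $kb$. By (5), their law $Q$ is within $2/k\le1/4$ of the corresponding marginal of $\mathbf P_x$.

Let $h'\in H'$ be within $1/k$ of $h^*$ on $S$. Whenever the $i$th coupling succeeds, the histories defining $\delta(h',V^{(i)})$ lie in $S$, so $\delta(h',V^{(i)})\le1/k$. It thus suffices to bound by $1/k$ the probability that some $h\in H$ satisfies

$$Q(\delta(h,\cdot)>2/k)>\tfrac14\qquad\text{and}\qquad\#\{i:\delta(h,V^{(i)})>1/k\}\le\tfrac m{16}.\tag{6}$$

Draw a ghost sample of size $m$ from $Q$. Given an $h$ satisfying (6), Hoeffding's inequality shows that at least $3m/16$ ghost words have $\delta(h,\cdot)>2/k$, with probability at least $1-e^{-m/128}\ge1/2$.

The two samples involve at most $2mkb\le T$ histories. Split $H$ into at most $\mathcal N(1/k,T)$ cells for this set. Mark a word for a cell if some member of the cell has $\delta>2/k$ on it. Then every member of the cell has $\delta>1/k$ on that word. The cell of $h$ therefore has at least $m/8$ more marked words in the ghost sample than in the original one.

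Now swap the $i$th words of the two samples with probability $1/2$, independently over $i$. This preserves the joint law and the cells. For a fixed cell, an imbalance of at least $m/8$ has probability at most $e^{-m/128}$. So (6) has probability at most $2\mathcal N(1/k,T)e^{-m/128}\le1/k$. □

The next lemma turns imitation with constant probability into a small excess loss. Fix the outcome of Steps 1 and 2, and suppose that $\lambda:=\Lambda<1$ and that $h\in H'$ imitates $h^*$. Run the experts $(s,h,\pi)$ on an independent trajectory $W\sim\Pi$, and let $\ell_u(\pi)$ be the average loss on block $u$. Define $\Phi_0=0$ and

$$\Phi_j=\min_{\pi:\ \pi_1\ne0}\ \sum_{u=1}^j\big(\ell_u(\pi)-\lambda+\mathbf 1_{\pi_u\ne0}\big).\tag{7}$$

Since a single restart is allowed, $\Phi_j$ takes values in a fixed interval of length at most $j+1$.

**Lemma 4** *For $0\le j\le k$, we have $\mathbb E[\Phi_j]\le16$, where the expectation is over $W$ and the fillers of Step 3.*

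*Proof* We use induction on $j$. Let $j\ge1$. For a word $v$, consider an expert that reads $v$ and whose history after the first block is $xv_1^b$. Let $\Psi(v)$ be the minimum over $\pi_2,\dots,\pi_j$ of the sum of the terms $u=2,\dots,j$ in (7). It depends on the fillers of these blocks only, and it takes values in a fixed interval of length at most $k$.

Choose $\pi_1=J$ by the rule of Lemma 1 with $n=kb$. Then $\Phi_j\le2-\lambda+\Psi(G_{1,J}W_{a+1}^{kb})$. Hence, for $V\sim\mathbf P_x$ independent of the fillers,

$$\mathbb E[\Phi_j]\le3+k\beta_x(a)+\mathbb E[\Psi(V)-\lambda].\tag{8}$$

Let $\xi'_u$ be the average loss of $h^*$ on block $u$ of $V$, starting from the history $x$. For $0\le u\le k-s$, let $U'_u$ be the function $U_{s+u}^\lambda$ evaluated at $xV_1^{ub}$. By the choice of $s$, we have $U'_0=0$. We define three stopping times for the blocks of $V$:

- $\tau$ is the first $u$ with $U'_u=-16$, so that $1\le\tau\le k-s$;
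- $\sigma$ is the first block $u\in\{2,\dots,k\}$ in which a prediction of $h$ is at distance more than $2/k$ from that of $h^*$, or $\infty$ if there is none;
- $\rho=\min\{\tau,\sigma,j\}$.

Since $h$ imitates $h^*$, we have $\mathbb P(\sigma<\infty)\le1/2$.

In (4), $U\le C$ whenever $U>-16$. Thus $U'_u+\sum_{v\le u}(\lambda-\xi'_v)$, stopped at $\tau$, is a submartingale starting from $0$. Optional stopping gives

$$\mathbb E\Big[\sum_{u=1}^\rho(\xi'_u-\lambda)\Big]\le\mathbb E[U'_\rho]\le-16\,\mathbb P(\rho=\tau).\tag{9}$$

To bound $\Psi(V)$, make no restart in blocks $2,\dots,\min\{\rho+1,j\}$. On any remaining blocks, use the best plan that begins with a restart. For $2\le u\le\rho$ we have $\ell_u\le\xi'_u+2/k$, except in block $\sigma$, which costs at most $1$ more. Block $\rho+1$ contributes at most $1$. Since $\xi'_1\ge0$, we obtain

$$\Psi(V)-\lambda\le\sum_{u=1}^\rho(\xi'_u-\lambda)+4+\mathbf 1_{\rho<j}\,\Phi',\tag{10}$$

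where $\Phi'$ is $\Phi_{j-\rho-1}$ computed from blocks $\rho+2,\dots,j$ of $V$ and their fillers.

The event $\{\rho=u\}$ is determined by $V_1^{ub}$. Given $V_1^{ub}$, the law of $V_{(u+1)b+1}^\infty$ is within $\beta_{xV_1^{ub}}(b)$ of $\Pi$. The induction hypothesis and the bound on the range of $\Phi'$ therefore give

$$\mathbb E[\mathbf 1_{\rho<j}\Phi']\le16\,\mathbb P(\rho<j)+k\sum_{u=1}^{k-s}\mathbb E\big[\beta_{xV_1^{ub}}(b)\big].\tag{11}$$

We have $\mathbb P(\rho<j)\le\mathbb P(\rho=\tau)+1/2$. Since $s$ is typical, the mixing terms in (8) and (11) add up to at most $1$. Combining (8)–(11) yields $\mathbb E[\Phi_j]\le3+4+1+8=16$. □

We can now prove the main result.

**Theorem 1** *Let the process be $K$-regular, let $H$ be any set of hypotheses on histories, and assume (3). Then both $\mathbb E[\mathcal L_\Pi(\hat f)]$ and $\mathbb E[L(\hat f(X_T),Y_{T+1})]$ are at most*

$$(1+\eta)R_T^*+\frac{103}{k}+5k\,\beta(a)+2k^2\beta(b).$$

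*Proof* Fix $h^*$, and suppose first that we are in the situation of Lemma 4. Cut the $N$ blocks of $W_1^r$ into at most $2N/k$ groups of at most $k$ consecutive blocks. On each group, use the plan that attains (7). Each of these plans starts with a restart, so they can be concatenated. Let $e$ be the resulting expert and $n_e$ its number of restarts. Lemma 4 applies to every group because $\Pi$ is stationary. Fewer than $b\le r/k$ symbols are left over, so

$$\mathbb E[\mathrm{Loss}(e)+b\,n_e]\le\Lambda r+\frac{33r}{k}.$$

By (3), which also gives $\eta b\ge\log8>2$,

$$\frac1\eta\log\frac1{p(e)}\le\frac1\eta\Big(\log(k|H'|)+n_e\log(kM)+\frac{2N}k\Big)\le b\,n_e+\frac{2r}k.$$

By stationarity, $r\mathcal L_\Pi(\hat f)$ is the expected total loss of exponential weights on $W_1^r$. Inequality (2) holds on every sequence, so it applies to the expert $e$ chosen in hindsight. The conditional expectation of $\mathcal L_\Pi(\hat f)$ given Steps 1 and 2 is therefore at most $(1+\eta)(\Lambda+35/k)$.

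The same bound is trivial if $\Lambda=1$. On the event of Lemma 3, we bound the loss by $1$. Lemma 2 then gives

$$\mathbb E[\mathcal L_\Pi(\hat f)]\le(1+\eta)\Big(R_T(h^*)+\frac{51}k+\gamma\Big)+\frac1k+16\beta(a).$$

The forecaster is built from $X_{r+(m+1)kb}$, and at least $r-kb\ge a$ observations separate this history from $Y_{T-r+2}^{T+1}$. Its expected loss at time $T+1$ thus exceeds $\mathbb E[\mathcal L_\Pi(\hat f)]$ by at most $\beta(a)$. We conclude by using $\eta\le1$ and $2k+17\le5k$, and taking the infimum over $h^*$. □

## 4 Learnability and Fast Rates

We first show that the condition for uniform convergence on i.i.d. data is enough for learning with unbounded memory, at any mixing rate.

**Corollary 1** *Suppose that $\log\mathcal N(\epsilon,N)=o(N)$ for each $\epsilon>0$, uniformly in $T$. Fix $K$, $\nu$ and a sequence $\beta_0(a)\to0$. Then there are forecasters whose expected loss at time $T+1$ is at most $R_T^*+o(1)$, uniformly over all processes that are $K$-regular with respect to $\nu$ and satisfy $\beta\le\beta_0$.*

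*Proof* Fix $k\ge8$ and $\eta=1/k$. Choose $a$ with $\beta_0(a)\le k^{-3}$, and let $b$ be the least integer allowed by the first condition in (3). Then $m=\lfloor r/(kb)\rfloor$ grows linearly in $T$, so (3) holds for large $T$. Theorem 1 bounds the excess error by $111/k$, and $k$ is arbitrary. □

For a Lipschitz loss, the assumption holds for every bounded uniform Glivenko–Cantelli class of real functions (Alon et al, 1997). For parametric classes we obtain explicit rates.

**Corollary 2** *Let $T\ge2$ and $d\ge1$, and suppose that $\mathcal N(1/T,N)\le(TN)^d$ for all $N\ge T$. Given $a$, $R$, $K$ and $\nu$, there is a forecaster that satisfies (1) for every process that is $K$-regular with respect to $\nu$ and has $\beta(a)\le T^{-3}$ and $R_T^*\le R$.*

*Proof* Put $B=a\log K+\log T$ and take

$$\eta=\min\{1,\sqrt{\psi/R}\},\qquad b=\lceil2B/\eta\rceil,\qquad m=\lceil512\,d\log T\rceil,\qquad k=\lfloor r/(mb)\rfloor,$$

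with $\eta=1$ if $R=0$. Then $mb/T=O(\psi/\eta)$ and $\psi/\eta\le\psi+\sqrt{R\psi}$. If $k<8$, then (1) is trivial for a large enough $C$.

Otherwise $kM\le K^aT^2$. It follows that $\max\{a,\log(kM)\}\le2B$, that $\log(2k\mathcal N(1/k,T))\le4d\log T$, and that $\log(k\mathcal N(1/k,kMT))\le5dB$. Thus (3) holds. In Theorem 1, we have $\eta R_T^*\le\sqrt{R\psi}$ and $1/k=O(\psi/\eta)$, and the mixing terms are at most $7/T$. □

The covering assumption holds for binary classes of VC-dimension $d$. By rounding, it holds with $d=O(p)$ for $[0,1]$-valued classes of pseudo-dimension $p$ and a $1$-Lipschitz loss. It also holds with $d=O(p)$ for thresholded linear state-space models with $p$ parameters, with no restriction on the spectrum of the transition matrix. Indeed, their outputs are polynomials of degree $O(T)$ in the parameters, and $N$ such polynomials have $(O(TN))^p$ sign patterns (Goldberg and Jerrum, 1995).

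For a geometrically mixing process we may take $a=O(\log T)$. Up to logarithms, (1) then gives the rate $\sqrt{d/T}$ in general and $d/T$ in the realizable case. If $\beta(a)=O(a^{-\alpha})$ with $\alpha\ge1$, take $\eta=1/k$ and $a=\lceil k^{2/\alpha}\rceil$, with $b$ and $m$ as in the last proof. Both mixing terms are then $O(1/k)$, and the largest admissible $k$ gives the rate $\widetilde O((d/T)^{\alpha/(2\alpha+2)})$ for fixed $K$.

## 5 Lower Bound and the Role of the Alphabet

In this section, we show that the product $da\log K$ in (1) is necessary for every algorithm. Each symbol carries a binary label, and the loss is the zero-one loss on the next label.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $K\ge128$ and $a,d,T\ge1$ be integers with $a\log K\ge100\log(2d)$, and let $R\in[0,1/2]$. Put $\psi_0=\min\{1,da\log K/T\}$. There is a class $H$ of VC-dimension at most $d$ and finite memory $q$, on an alphabet of at most $K$ letters, such that the following holds. For every randomized forecaster $\hat f$ that sees $Y_{1-q}^T$, some stationary process satisfies $R_T^*\le R$, $\beta(g)\le K^{-g/64}$ for all $g\ge a$, and*

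$$\mathbb E[L(\hat f(X_T),Y_{T+1})]\ge R_T^*+c\big(\sqrt{R\psi_0}+\psi_0\big).$$

*Proof* The process runs long binary searches for an unknown parameter. Their outcomes are masked by a hash of recent symbols. A hypothesis that sees all these symbols can remove the mask, but after a short gap the masked outcomes look like fair signs.

*The processes.* At the cost of a factor $2$, assume that $d$ is a power of two. Put

$$w=\lfloor\log_2K\rfloor-6,\qquad n=\max\{\lceil T/d\rceil,\,wa\},\qquad p=\frac{wa}{16n},\qquad\epsilon=\frac12\sqrt{\frac p{p+R}}.$$

Then $w\ge\frac18\log_2K$, $wa\ge12\log_2(2d)$ and $c'\psi_0\le p\le1/16$ for an absolute constant $c'>0$.

For $t\in\mathbb Z$, the symbol $Y_t$ consists of a label $B_t\in\{\pm1\}$ and four auxiliary variables, all independent and i.i.d. over time:

- a *key* $A_t$, uniform on $\mathbb F_2^{w+1}$;
- a *marker*, present with probability $1/(10n)$;
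- a fair *address bit*;
- the *type* of time $t+1$, which is *exact* with probability $p$, *noisy* with probability $R$, and *idle* otherwise.

There are $3\cdot2^{w+4}\le K$ symbols. Let $\epsilon_t$ equal $1$, $\epsilon$ or $0$ when $t$ is exact, noisy or idle, respectively. Note that $\mathbb E[\epsilon_t^2]\le2p$. For vectors $v_1,\dots,v_{2n}\in\mathbb F_2^{w+1}$ chosen below, define the mask

$$Z_t=(-1)^{\sum_{i=1}^{2n}\langle v_i,A_{t-i}\rangle}.$$

The *address* of a marker at time $s$ is the element of $\{1,\dots,d\}$ encoded by the $\log_2d$ address bits ending at $s$.

Fix $\theta\in\{\pm1\}^{d\times n}$. If there is a marker in $[t-n,t-1]$, let $s$ be the last one and $i$ its address. Let $j$ be one plus the number of exact times strictly between $s$ and $t$, and set $\mu_t=\theta_{i,j}$. If there is no such marker, set $\mu_t=1$. At idle times $B_t=1$. At all other times,

$$B_t=Z_t\,\mu_t\,\zeta_t,$$

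where, given the auxiliary variables, the $\zeta_t$ are independent signs with means $\epsilon_t$. This defines a stationary process $\mathbf P^\theta$. Apart from its noise, $B_t$ depends only on the auxiliary variables at times $t-2n,\dots,t-1$.

*The class.* Let $q=3n$. The hypothesis $h_\theta$ predicts $1$ at idle times, and it predicts $Z_t$ at other times with no marker in $[t-n,t-1]$. In the remaining case, it computes $s,i,j$ and the products $u_1,\dots,u_{j-1}$ of label and mask at the exact times between $s$ and $t$. It predicts $-Z_t$ if $(u_1,\dots,u_{j-1},-1)$ is a prefix of row $i$ of $\theta$, and $Z_t$ otherwise. All of this depends only on the last $q$ symbols.

Two prefix conditions on the same row are either nested or incompatible. A shattered set therefore contains at most one history per address, and $H=\{h_\theta\}$ has VC-dimension at most $d$.

Under $\mathbf P^\theta$ we have $u_l=\theta_{i,l}$, so $h_\theta$ predicts $Z_t\mu_t$ at all non-idle times. It is the Bayes predictor, and its error is at most $R$. A forecast that differs from it at time $t$ has conditional excess loss at least $\epsilon_t$.

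*The error.* Draw $\theta$ uniformly. Let $\mathcal A$ be the event that there is a marker in $[T+1-n,T]$, and that the last one has an address different from those of all earlier markers in $[1-4n,T]$.

The first requirement has probability at least $1-e^{-1/10}\ge1/11$. Two markers at distinct times share an address with probability $1/d$, even if their address bits overlap, since equality imposes $\log_2d$ independent linear conditions. Given the position of the last marker, the expected number of collisions is thus at most $(T+4n)/(10nd)\le1/2$. Hence $\mathbb P(\mathcal A)\ge1/22$.

Let $D$ count the noisy times up to $T$ that follow the last exact time up to $T$. Then $\mathbb E[D]=R/p$, and $\mathcal A$, $D$ and $\epsilon_{T+1}$ are independent.

Condition on all auxiliary variables, with $\mathcal A$ occurring, and on all entries of $\theta$ except the one that defines $\mu_{T+1}$. The sample depends on this entry only through at most $D$ noisy labels. The relative entropy between signs with means $\epsilon$ and $-\epsilon$ is at most $4\epsilon^2$. By Pinsker's inequality, if $T+1$ is not idle, the forecast differs from that of $h_\theta$ with probability at least $\frac12(1-\sqrt{2\epsilon^2D})$.

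Since $2\epsilon^2\mathbb E[D]\le1/2$, the mean of this quantity is at least $1/8$. The excess error, averaged over $\theta$, is therefore at least

$$\frac{\mathbb E[\epsilon_{T+1}]}{176}=\frac{p+R\epsilon}{176}\ge\frac{\sqrt{p(p+R)}}{352}.$$

This gives the claimed bound for some $\theta$, whatever the vectors $v_i$ are.

*Mixing.* We choose the $v_i$ by an argument in the style of the leftover hash lemma (Impagliazzo et al, 1989). By stationarity, it suffices to compare the past $Y_{-\infty}^0$ with the future $Y_{g+1}^\infty$. These are independent if $g\ge2n$, so let $a\le g<2n$.

Let $I$ be the set of non-idle times in $(g,2n]$. Replacing the labels at these times by fresh fair signs makes the future independent of the past. By the triangle inequality, $\beta(g)$ is at most twice the total variation distance between the joint laws of past and future before and after this replacement.

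Put $v_i=0$ for $i>2n$. For $t>g$, the keys in the gap enter $Z_t$ through the linear form

$$\phi_t(A_1,\dots,A_g)=\sum_{u=1}^g\langle v_{t-u},A_u\rangle.$$

Call a nonempty set $\Sigma\subseteq(g,2n]$ *degenerate* if $\sum_{t\in\Sigma}\phi_t$ lies in the span of the forms $\phi_t$ with $2n<t\le2n+g$.

Condition on all auxiliary variables other than $A_1,\dots,A_g$, on the noise at times outside $(g,2n]$, and on the masks at times in $(2n,2n+g]$. This determines the past, all the $\mu_t$, and the whole future except the labels in $I$. The keys in the gap are now uniform on an affine subspace. For nonempty $\Sigma\subseteq I$, the conditional mean of $\prod_{t\in\Sigma}B_t$ is therefore $\pm\prod_{t\in\Sigma}\epsilon_t$ if $\Sigma$ is degenerate, and zero otherwise.

By Parseval's identity and the Cauchy–Schwarz inequality, twice the distance of these labels from uniform is at most the square root of the sum of the squares of these means. Jensen's inequality and the independence of the types give

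$$\beta(g)^2\le\chi_g:=\sum_{\Sigma\text{ degenerate}}(2p)^{|\Sigma|}.$$

The quantity $\chi_g$ does not depend on $\theta$.

Now draw the $v_i$ independently and uniformly. Fix a nonempty $\Sigma\subseteq(g,2n]$ with least element $t_0$, and a set $\Sigma'\subseteq(2n,2n+g]$. The coefficient of $A_u$ in $\sum_{t\in\Sigma\cup\Sigma'}\phi_t$ is $v_{t_0-u}$ plus vectors of larger index. These $g$ coefficients are thus independent and uniform, and they all vanish with probability $2^{-(w+1)g}$. A union bound over the $2^g$ sets $\Sigma'$ shows that $\Sigma$ is degenerate with probability at most $2^{-wg}$. Therefore

$$\mathbb E[\chi_g]\le(1+2p)^{2n}2^{-wg}\le e^{wa/4}2^{-wg}\le2^{-wg/2}.$$

Since $wa\ge12$, we get

$$\mathbb E\Big[\sum_{a\le g<2n}2^{wg/4}\chi_g\Big]\le\sum_{g\ge a}2^{-wg/4}<1.$$

Fix vectors $v_i$ for which the sum is less than $1$. Then $\beta(g)\le2^{-wg/8}\le K^{-g/64}$ for every $\theta$ and every $g\ge a$. □

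If $K\ge128$ and $a\log K\ge200\log(2dT)$, these processes satisfy $\beta(a)\le T^{-3}$. Corollary 2 and Theorem 2 then determine the minimax excess error, in the worst case over classes of VC-dimension $d$, up to a factor $O(\log T)$.

Theorem 2 also shows that a condition such as $K$-regularity is necessary. Take $a=d=1$, $R=0$ and $K=2^{100T}$, and embed the alphabet in $[-1,1]$ so that the label is the sign. For every $T$, we obtain a class of VC-dimension one and a family of stationary real-valued processes with $\beta(g)\le2^{-Tg}$ for all $g\ge1$. Each process is predicted perfectly by a member of the class, yet every learner has error at least $c$ on one of them.

## 6 Conclusion

We showed that models with unbounded memory can be learned from a single mixing trajectory at a rate governed by their classical complexity, although their training error need not reflect their true error. The cost of the memory is the entropy $a\log K$ of one mixing gap. This cost is optimal up to a logarithmic factor, and without a restriction on the observations no distribution-free guarantee is possible. Our bounds hold in expectation, and the forecaster is not computationally efficient. We leave open whether the remaining logarithm can be removed and what the optimal exponent is under algebraic mixing.
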